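# Sharp Variance Bound for the Random Return in Distributional LQR and the Complexity of Stationary Mean–Variance Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng, Wang and Gao recently bounded the variance of the discounted LQR return using the covariance and the fourth moment of the norm of a symmetric i.i.d. disturbance. They also gave a gradient method that approaches stationarity for a penalized mean–variance objective. We study how far these two results can be improved. First, we find the best possible variance bound from the same data, as a one-dimensional minimization involving a nuclear norm, and we construct a disturbance that attains it. Second, for Gaussian disturbances, we prove that it is PLS-complete to compute an $\varepsilon$-stationary gain whose penalized objective exceeds that of a given stabilizing gain by at most $\varepsilon$. Hardness holds for stable single-input plants under full state feedback, started at the Riccati gain, with the discount factor, the positive risk and barrier weights, and $\varepsilon$ all fixed. The remaining data are written in binary and may be exponentially large. Without the condition on the objective value, the problem is CLS-hard.

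## 1 Introduction

The linear quadratic regulator (LQR) minimizes an expected cost. It is tractable in a strong sense: the cost depends on the disturbance only through its covariance, and the only stationary gain is the Riccati gain (Fazel et al., 2018). The expectation says little, however, about a single run of the system.

Teng, Wang and Gao (2026) therefore study the variance of the discounted return. They derive an exact formula for it and an upper bound that needs only one fourth-order statistic of the disturbance. They also give an adjoint gradient method that finds an $\varepsilon$-stationary gain of a penalized mean–variance objective in $O(n^3/\varepsilon^2)$ operations. The tightness of the bound is assessed numerically, and the constant in the operation count depends on the instance. This leaves two questions:

> *What is the smallest variance bound that these moments can certify, and can any algorithm find a stationary mean–variance gain in polynomial time?*

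The first question separates the slack in an estimate from real uncertainty about the noise. The second asks whether replacing global optimality by stationarity makes the design problem tractable.

### 1.1 Contributions

1. We determine the largest return variance over all symmetric i.i.d. disturbances with given covariance and given $\mathbb E\|w\|^4$ (Theorem 1). The earlier bound is sharp exactly when the Lyapunov matrix $P$ is a multiple of the identity. It can be too large by any factor in dimension two (Corollary 1).
2. We embed every quartic polynomial with a positive definite leading form into a Gaussian mean–variance problem with one input. Every approximately stationary gain then yields an approximately stationary point of the polynomial (Theorem 2).
3. We show that the task performed by the adjoint gradient method is PLS-complete for data written in binary, and that finding any approximately stationary gain is CLS-hard (Theorem 3). We also give instances on which every polygonal descent path from the Riccati gain to such a gain has $2^{\Omega(\sqrt n)}$ segments (Corollary 2).

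### 1.2 Related work

Control of the variance of a quadratic cost goes back to Sain (1965). Bijl et al. (2016) give variance formulas in continuous time. The work closest to ours is Teng et al. (2026), whose formula and objective we use.

Sharp multivariate moment bounds are NP-hard in general once fourth-order moments are prescribed (Bertsimas and Popescu, 2005). Our case is solvable because its Lagrangian factors into two positive quadratic forms. After this factorization, the relevant nuclear norm is the fidelity of Uhlmann (1976), and the extremal directions are the optimal measurement of Fuchs and Caves (1995). We reproduce their short argument. The limiting case of constant $\|w\|$ corresponds to the convex-roof description of quantum Fisher information (Tóth and Petz, 2013; Yu, 2013).

Global mean–variance optimization is NP-hard in Markov decision processes (Mannor and Tsitsiklis, 2011), as is static output feedback stabilization (Löfberg, 2026; Ahmadi et al., 2026). In our hard instances the whole state is measured, the plant is stable, and only stationarity is requested.

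Approximate stationary points of bounded smooth functions given by programs are PLS-complete to find (Hollender and Zampetakis, 2023). KKT points of box-constrained quadratic programs are CLS-complete (Fearnley et al., 2024). Ahmadi and Hall (2026) prove hardness of approximating critical points of general polynomials. None of these results concerns the LQR objective, and Theorem 2 supplies the link. Our auxiliary reductions use known devices: squared penalties for gates, as in Fearnley et al. (2024), and a write-and-erase schedule in the style of Bennett (1973). Corollary 2 uses Nesterov's Chebyshev–Rosenbrock function, whose long descent paths were analyzed by Jarre (2013).

Section 2 states the problems. Section 3 derives the sharp bound, and Section 4 treats the design problem. Section 5 gives two examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminary and problem statement

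**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\rho(\cdot)$ for the spectral radius. The $j$th coordinate vector is $e_j$. For $\gamma\in(0,1)$ we put $g=\gamma^2/(1-\gamma^2)$.

### 2.1 Random return and its variance

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_0=x\in\mathbb R^n$. The disturbances $w_t$ are i.i.d. copies of a vector $w$ that is symmetric about the origin and has covariance $\Sigma\succ0$. Let $A_K=A+BK$ and $\mathcal D_{\rm stab}=\{K:\rho(A_K)<1\}$. For $Q,R\succ0$ and $u_t=Kx_t$, the return is
$$G^K(x)=\sum_{t\ge0}\gamma^t(x_t^\top Qx_t+u_t^\top Ru_t).$$
For $K\in\mathcal D_{\rm stab}$, define $P$ and $Z$ by
$$P=Q+K^\top RK+\gamma A_K^\top PA_K,\qquad Z=A_K(\gamma^2Z+xx^\top+g\Sigma)A_K^\top .$$
Theorem 1 of Teng et al. (2026) states that
$$\operatorname{Var}[G^K(x)]=g\,\mathbb E[(w^\top Pw)^2]-g\operatorname{tr}^2(P\Sigma)+4\gamma^2\operatorname{tr}(P\Sigma PZ).\tag{1}$$
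Their Corollary 1 bounds the expectation in (1) by $\|P\|^2\phi^4$, where $\phi^4=\mathbb E\|w\|^4<\infty$.

### 2.2 Penalized objective

For Gaussian $w$, $\alpha\ge0$ and $\mu>0$, the objectives on $\mathcal D_{\rm stab}$ are
$$J(K)=\mathbb E[G^K(x)]+\alpha\operatorname{Var}[G^K(x)],\qquad J_\mu(K)=J(K)+\mu\log\det\widetilde P,$$
where $\widetilde P=I+A_K^\top\widetilde PA_K$. A gain is *$\varepsilon$-stationary* if it is stabilizing and $\|\nabla J_\mu(K)\|_F\le\varepsilon$. The adjoint gradient method starts at a stabilizing LQR gain, decreases $J_\mu$, and stops at an $\varepsilon$-stationary gain. We write $K_{\rm DARE}$ for the discounted Riccati gain.

### 2.3 Local search problems

PLS consists of the search problems that reduce in polynomial time to LocalOpt: given circuits for a successor map and a potential on bit strings, find a string whose successor does not have smaller potential (Johnson et al., 1988). The class CLS equals PPAD $\cap$ PLS (Fearnley et al., 2022). Neither class is believed to be solvable in polynomial time.

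A point $\sigma\in[0,1]^M$ is an *$\varepsilon$-KKT point* of a polynomial $q$ if $\partial_iq(\sigma)\le\varepsilon$ whenever $\sigma_i>0$, and $\partial_iq(\sigma)\ge-\varepsilon$ whenever $\sigma_i<1$. We use two published results, in which all numbers are written in binary.

- **(F1)** Finding a cut of an integer-weighted graph that cannot be increased by moving one vertex is PLS-complete (Schäffer and Yannakakis, 1991).
- **(F2)** Given a rational quadratic polynomial and $\varepsilon>0$, finding an $\varepsilon$-KKT point on $[0,1]^M$ is CLS-complete (Fearnley et al., 2024).

### 2.4 Problem statement

Let $\mathcal W(\Sigma,\phi)$ be the set of symmetric laws with covariance $\Sigma$ and $\mathbb E\|w\|^4=\phi^4$. It is nonempty exactly when $\phi^2\ge\operatorname{tr}\Sigma$. Our first goal is to maximize (1) over this set.

Our second goal is to classify two search problems. Their input consists of rational data $(A,B,Q,R,\Sigma,x,\gamma,\alpha,\mu,\varepsilon)$ and a rational $K_0\in\mathcal D_{\rm stab}$, written in binary.

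- **Stationary-Gain:** find a rational $\varepsilon$-stationary gain.
- **Descent-Gain:** find such a gain with $J_\mu(K)\le J_\mu(K_0)+\varepsilon$.

## 3 Sharp variance bound for the random return

For $P\succeq0$ and $s\ge\|P\|$, define
$$F(s)=\big\|(sI-P)^{1/2}\,\Sigma\,(sI+P)^{1/2}\big\|_* .$$

**Proposition 1.** *Let $P\succeq0$, $\Sigma\succ0$ and $\phi^2\ge\operatorname{tr}\Sigma$. Then*
$$\max_{\mathcal W(\Sigma,\phi)}\mathbb E[(w^\top Pw)^2]=\inf_{s>\|P\|}\{s^2\phi^4-F(s)^2\}.\tag{2}$$
*If $P$ is not a multiple of $I$, some maximizing law has $2n$ atoms.*

**Proof.** Fix $s>\|P\|$ and put $M_\pm=sI\pm P$. Then
$$s^2\|w\|^4-(w^\top Pw)^2=(w^\top M_-w)(w^\top M_+w).\tag{3}$$

*Upper bound.* Choose an orthogonal $O$ with $\operatorname{tr}(OM_-^{1/2}\Sigma M_+^{1/2})=F(s)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E[(w^\top M_-w)(w^\top M_+w)]\ge\big(\mathbb E[w^\top M_+^{1/2}OM_-^{1/2}w]\big)^2=F(s)^2 .$$
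This proves "$\le$" in (2). If $P=cI$, then $F(s)^2=(s^2-c^2)\operatorname{tr}^2\Sigma$, and both sides of (2) equal $c^2\phi^4$. Assume from now on that $P$ is not a multiple of $I$.

*An extremal law for each $s$.* Put $S_\pm=\Sigma^{1/2}M_\pm\Sigma^{1/2}$ and
$$T=S_-^{-1/2}\big(S_-^{1/2}S_+S_-^{1/2}\big)^{1/2}S_-^{-1/2}\succ0 .$$
Then $TS_-T=S_+$. The squared singular values of $M_-^{1/2}\Sigma M_+^{1/2}$ are the eigenvalues of $S_-S_+$. Hence $F(s)=\operatorname{tr}(TS_-)=\operatorname{tr}(T^{-1}S_+)$.

Let $o_1,\dots,o_n$ be orthonormal eigenvectors of $T$, with eigenvalues $t_i$. Define
$$z_i=\Sigma^{1/2}o_i,\qquad a_i=z_i^\top M_-z_i,\qquad \pi_i=t_ia_i/F(s).$$
Then $z_i^\top M_+z_i=t_i^2a_i$, $\sum_i\pi_i=1$ and $\sum_iz_iz_i^\top=\Sigma$.

Let $w$ take each of the values $\pm z_i/\sqrt{\pi_i}$ with probability $\pi_i/2$. This law is symmetric and has covariance $\Sigma$. On the $i$th pair of atoms,
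$$w^\top M_-w=F(s)/t_i,\qquad w^\top M_+w=F(s)\,t_i .$$
Thus (3) equals $F(s)^2$ almost surely, and $\|w\|^2=F(s)(t_i+t_i^{-1})/(2s)$ on that pair. Consequently,
$$\mathbb E\|w\|^4=m(s):=\frac{F(s)}{2s}\operatorname{tr}\big((T+T^{-1})\Sigma\big),\qquad \mathbb E[(w^\top Pw)^2]=s^2m(s)-F(s)^2.\tag{4}$$

*Matching the fourth moment.* The function $m$ is continuous. As $s\to\infty$, we have $T\to I$ and $F(s)/s\to\operatorname{tr}\Sigma$, so $m(s)\to\operatorname{tr}^2\Sigma$. As $s\downarrow\|P\|$, we have $(\det T)^2=\det S_+/\det S_-\to\infty$ and $F(s)\to F(\|P\|)>0$, so $m(s)\to\infty$. If $\phi^2>\operatorname{tr}\Sigma$, some $s$ therefore satisfies $m(s)=\phi^4$. By (4), its law attains the upper bound.

Suppose finally that $\phi^2=\operatorname{tr}\Sigma$. Jensen's inequality gives $m(s)\ge\phi^4$, so the second expectation in (4) is at least the infimum in (2). Let $s\to\infty$ along a sequence on which the $o_i$ converge. Then $\pi_i\to o_i^\top\Sigma o_i/\operatorname{tr}\Sigma>0$, so the atoms converge. The limit law belongs to $\mathcal W(\Sigma,\phi)$ and attains the bound. ∎

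Substituting (2) into (1) gives the best possible variance bound.

**Theorem 1.** *Let $K\in\mathcal D_{\rm stab}$ and $\phi^2\ge\operatorname{tr}\Sigma$. Over i.i.d. disturbances with law in $\mathcal W(\Sigma,\phi)$,*
$$\max\operatorname{Var}[G^K(x)]=g\inf_{s>\|P\|}\{s^2\phi^4-F(s)^2\}-g\operatorname{tr}^2(P\Sigma)+4\gamma^2\operatorname{tr}(P\Sigma PZ).$$
*One law attains the maximum for all initial states $x$.*

**Corollary 1.** *The bound of Teng et al. (2026) exceeds this maximum by at least $gF(\|P\|)^2$. It is sharp if and only if $P$ is a multiple of $I$. Its ratio to the maximum is unbounded for $n=2$.*

**Proof.** Let $s\downarrow\|P\|$ in (2), and note that $F(\|P\|)=0$ only if $P=\|P\|I$. In that case the two bounds coincide.

For the last claim, take $A=0$, $K=0$, $Q=\operatorname{diag}(\tau,1)$, $\Sigma=\operatorname{diag}(1-\tau,\tau)$ and $\phi=1$. Then $P=Q$, $Z=0$ and $\|w\|=1$ almost surely. Hence $\mathbb E[(w^\top Pw)^2]\le\operatorname{tr}(P\Sigma)\le2\tau$. The variance is at most $2g\tau$, whereas the earlier bound is at least $g(1-4\tau^2)$. Let $\tau\downarrow0$. ∎

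**Remark 1.** The proof shows that $F(s)^2$ is the least expectation of (3) over symmetric laws with covariance $\Sigma$ and finite fourth moments. It is therefore concave in $s^2$, and (2) is a convex problem in the scalar $s^2$.

## 4 Complexity of mean–variance optimal control

### 4.1 Embedding quartic polynomials

**Theorem 2.** *Fix rational $\gamma\in(0,1)$ and $\alpha,\mu,\varepsilon>0$. Suppose we are given rational $c_0,\delta>0$ and a rational quartic polynomial $p$ on $\mathbb R^d$ whose degree-four part is at least $c_0\|v\|^4$. In polynomial time one can construct a single-input instance and a rational linear map $K\mapsto v(K)\in\mathbb R^d$ such that, for every $K\in\mathcal D_{\rm stab}$:*

1. *if $\|\nabla J_\mu(K)\|_F\le\varepsilon$, then $\|\nabla p(v(K))\|\le\delta$;*
2. *if $J_\mu(K)\le J_\mu(0)+\varepsilon$, then $p(v(K))\le p(0)+\delta$.*

*The instance has $n=11(d^2+d)+7$, $\Sigma=I$ and $K_{\rm DARE}=0$. The matrix $A$ is nilpotent, has entries in $\{0,1\}$, and depends only on $d$.*

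**Proof.** See Appendix A. ∎

The plant contains a shift register, and the initial state is a pulse that travels along it. The covariance between the open-loop return and the control effort is a quadratic form in $K$. We choose $Q$ so that this form confines the relevant gains to a prescribed subspace. On that subspace, the variance of the effort supplies a quartic term, and the interaction of the pulse with the noise supplies a cubic term.

### 4.2 Hard polynomials

The next two lemmas provide the polynomials to embed.

**Lemma 1.** *Suppose we are given a rational polynomial $q$ of degree at most eight on $[0,1]^M$, a vertex $\sigma^0$ and a rational $\varepsilon'>0$. In polynomial time one can construct $(p,c_0,\delta)$ as in Theorem 2 with the following property. Every rational $v$ with $\|\nabla p(v)\|\le\delta$ yields, in polynomial time, an $\varepsilon'$-KKT point $\sigma$ of $q$. If also $p(v)\le p(0)+\delta$, then $q(\sigma)\le q(\sigma^0)+\varepsilon'$.*

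**Proof.** See Appendix B. ∎

**Lemma 2.** *Given a rational multilinear polynomial $q$ of degree at most eight and a vertex $\sigma^0$ of $[0,1]^M$, it is PLS-hard to find a $\frac14$-KKT point $\sigma$ with $q(\sigma)\le q(\sigma^0)+1$.*

**Proof.** See Appendix C. ∎

### 4.3 Complexity analysis

Membership in PLS needs an additional estimate. Because the barrier is logarithmic, a bound on $J_\mu$ gives only a doubly exponential bound on $\widetilde P$ in terms of the input length. A bound on the gradient gives much more.

**Proposition 2.** *Let $A$, $B$ and $K_0\in\mathcal D_{\rm stab}$ be rational, with total encoding length at most $\ell$. If $K\in\mathcal D_{\rm stab}$ satisfies $\|K\|\le2^\ell$ and $\|\nabla\log\det\widetilde P(K)\|_F\le2^\ell$, then $\|\widetilde P(K)\|\le2^{\operatorname{poly}(\ell)}$.*

**Proof.** See Appendix D. ∎

**Theorem 3.** *Descent-Gain is PLS-complete. Stationary-Gain belongs to PLS and is CLS-hard. Both hardness statements hold for all fixed rational $\gamma\in(0,1)$ and $\alpha,\mu,\varepsilon>0$, on single-input instances with nilpotent $A$, $\Sigma=I$ and $K_0=K_{\rm DARE}=0$.*

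**Proof.** For PLS-hardness, take $(q,\sigma^0)$ from Lemma 2, apply Lemma 1 with $\varepsilon'=1/4$, and then apply Theorem 2. A solution of Descent-Gain satisfies both hypotheses in Theorem 2, so it yields the point required in Lemma 2.

For CLS-hardness, start from (F2) and use only the gradient statements of Lemma 1 and Theorem 2. Membership is proved in Appendix E. ∎

**Remark 2.** Unless all of PLS is solvable in polynomial time, no method for Descent-Gain has running time bounded by a polynomial in the input length times a function of $\varepsilon$. Thus the instance-dependent factor behind the bound $O(n^3/\varepsilon^2)$ cannot be made polynomial in the bit model, whichever algorithm is used. The hard plants are stable but not controllable, and their data have exponentially large entries. We make no claim for well-scaled data.

## 5 Analytical examples

### 5.1 Variance bounds at Gaussian moments

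Let $A=0$, $K=0$, $\Sigma=I$ and $\phi^4=n^2+2n$, which is the Gaussian value. Let $P=Q$ tend to $\operatorname{diag}(1,0,\dots,0)$. The left side of (2) is continuous in $P$, so we may evaluate it at the limit.

There $F(s)=\sqrt{s^2-1}+(n-1)s$. With $s=\cosh\theta$,
$$s^2\phi^4-F(s)^2=2n+(2n-1)\cosh2\theta-(n-1)\sinh2\theta,$$
whose infimum is $2n+\sqrt{3n^2-2n}$. This gives the following limits.

| Quantity | Value divided by $g$ |
|---|---|
| Variance under Gaussian noise | $2$ |
| Largest variance (Theorem 1) | $2n-1+\sqrt{3n^2-2n}$ |
| Bound of Teng et al. (2026) | $n^2+2n-1$ |

The Gaussian formula understates the worst case by a factor of order $n$. The earlier bound overstates it by a factor of the same order.

### 5.2 Exponentially long descent paths

Theorem 2 also gives a lower bound that needs no complexity assumption.

**Corollary 2.** *Fix $\gamma,\alpha,\mu,\varepsilon$ as in Theorem 2. For each $d$ there is a single-input instance, with $n=O(d^2)$ and encoding length polynomial in $d$, that has the following property. Every polygonal path in $\{K\in\mathcal D_{\rm stab}:J_\mu(K)\le J_\mu(K_{\rm DARE})\}$ from $K_{\rm DARE}$ to an $\varepsilon$-stationary gain has at least $2^{d-1}/12-2$ segments.*

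**Proof.** Let $\delta=6^{-d}/8$, $v^0=(\frac12,-\frac12,\dots,-\frac12)$ and
$$p(v)=v_1^2+\delta\sum_jv_j^4+25^d\sum_{j<d}(v_{j+1}-2v_j^2+1)^2 .$$
Apply Theorem 2 to $p(v^0+\cdot)$. The image of the path under $K\mapsto v^0+v(K)$ is polygonal, starts at $v^0$, and satisfies $p\le p(v^0)+\delta\le1/3$.

Along this image, $|v_1|<1$ and every residual $v_{j+1}-2v_j^2+1$ has modulus at most $5^{-d}$. Errors grow by a factor of at most five per index, so
$$|v_j-\cos(2^{j-1}\arccos v_1)|<\tfrac12\qquad(1\le j\le d).$$

At the endpoint, differentiate $p$ along the vector $t$ with $t_1=1$ and $t_{j+1}=4v_jt_j$. The residuals have zero derivative along $t$, and $|t_j|\le6^{j-1}$. Hence $2|v_1|\le4\cdot6^d\delta=1/2$.

Thus $\arccos v_1$ crosses the interval $[\pi/3,\arccos\frac14]$, whose length exceeds $\pi/12$. It follows that $v_d$ changes sign at least $2^{d-1}/12-2$ times. Since $v_d$ is affine on each segment, there are at least that many segments. ∎

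The corollary applies to every method whose steps stay inside the initial sublevel set, regardless of how it chooses directions.

## 6 Conclusion

For symmetric i.i.d. disturbances, we found the exact worst-case return variance given the covariance and $\mathbb E\|w\|^4$. For Gaussian disturbances and binary data, we showed that descent to an approximately stationary gain of the penalized objective is PLS-complete.

The exact class of Stationary-Gain, between CLS and PLS, remains open. So does the complexity of both search problems for well-scaled controllable plants.

## Appendix A: Proof of Theorem 2

**Convention for all appendices.** The letter $C$ denotes a number, not always the same, between $1$ and $2^{\operatorname{poly}(\ell)}$. Here $\ell$ is the length of the input together with the parameters already fixed. The number $C$ never depends on a parameter that has not yet been fixed. To choose a parameter *large* means to take a power of two above such a bound, and *small* means the reciprocal. Each proof makes a bounded number of these choices, so all numbers have polynomial length.

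Assume $p(0)=0$ and write
$$p(v)=(v\otimes v)^\top N(v\otimes v)+(v\otimes v)^\top N_1v+p_2(v),$$
with $N$ symmetric and $\deg p_2\le2$. Multiplying $p$, $c_0$ and $\delta$ by a small number gives $\|N\|\le1/2$. Replacing $p$ by $s^4p(v/s)$ keeps $N$ and multiplies the two tolerances by $s^3$ and $s^4$. It therefore suffices to treat
$$\delta=3+\varepsilon/(\alpha g).$$
We choose three large parameters $\kappa$, $h$ and $\lambda$, in this order.

### Appendix A.1: Reduction to one cubic form

For $1\le i,j\le d$, put $a_i=10i+1$ and $a_j'=10dj+4$. Let $W$ be the diagonal $d^2\times d^2$ matrix whose diagonal entry indexed by the pair $(i,j)$ is
$$W_{ij}=2g^{-1}\big(\gamma^{2a_i+a_j'-3}+\gamma^{a_i+2a_j'-3}\big).$$
For $y=(v,z)\in\mathbb R^d\times\mathbb R^{d^2}$, define
$$r=\kappa Wz-(I-N)(v\otimes v)+\tfrac12N_1v,$$
$$f(y)=p(v)+r^\top(I-N)^{-1}r+2\|v\|^2\|z\|^2+\|z\|^4 .$$
Expanding the second term gives
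$$f(y)=\|y\|^4-2\kappa\sum_{i,j}W_{ij}v_iv_jz_{ij}+f_2(y),\tag{5}$$
where $\deg f_2\le2$ and $f_2(0)=0$.

Suppose $\|\nabla f(y)\|\le\delta$, and apply the operator $D=v\cdot\nabla_v+2z\cdot\nabla_z$. Since $Dr=2r-\frac12N_1v$, we obtain
$$4c_0\|v\|^4+\|r\|^2-C(1+\|v\|^3)\le Df\le2\delta\|y\|\le C(1+\|v\|^2+\|r\|).$$
Hence $\|v\|,\|r\|\le C$ and $\|z\|\le C/\kappa$.

Now $\nabla_zf=2\kappa W(I-N)^{-1}r+4\|y\|^2z$, so $\|r\|\le C/\kappa$. It follows that $\|\nabla_vf-\nabla p\|\le C/\kappa$. Fix $\kappa$ large. Then
$$p(v)\le f(y)\ \text{ for all }y,\qquad \|\nabla f(y)\|\le\delta-1\ \Rightarrow\ \|\nabla p(v)\|\le\delta.\tag{6}$$

### Appendix A.2: The plant

Let $L=10(d^2+d)+6$. The state is $(\xi,\eta,\psi)\in\mathbb R^L\times\mathbb R^{d+d^2}\times\mathbb R$, and the gain is $K=(b^\top,y^\top,k)$. We let $v(K)$ be the $v$-part of $y$.

The matrix $A$ maps $(\xi,\eta,\psi)$ to $((0,\xi_1,\dots,\xi_{L-1}),0,0)$. Set
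$$B=e_n/\lambda,\quad \Sigma=I,\quad x=he_2,\quad R=1-\gamma/\lambda,\quad Q=\lambda Q_1+Q_0 .$$
With $\zeta=-\kappa h^4$, the quadratic forms of $Q_1$ and $Q_0$ are
$$Q_1:\ (\psi+\zeta\xi_1)^2+h^6\|\xi\|^2+2\xi^\top Y\eta+\eta^\top Q_\eta\eta,\qquad Q_0:\ 2\sum_{j=3}^{L-1}c_j\xi_1\xi_{j+1}+\eta^\top Q'\eta .$$
The quantities $Y$, $Q_\eta$, $c_j$ and $Q'$ are chosen in Appendix A.3 and do not depend on $\lambda$.

Put $\nu=KB=k/\lambda$. The eigenvalues of $A_K$ are $0$ and $\nu$, so $\mathcal D_{\rm stab}=\{|\nu|<1\}$.

We have $AB=0$, and rows $1$ and $n$ of $A$ vanish. At $K=0$ this gives
$$B^\top PA=B^\top QA=(e_n+\zeta e_1)^\top A=0 .$$
Hence this $P$ solves the Riccati equation, and $K_{\rm DARE}=0$ once $Q\succ0$.

Let $\bar x_t=(\xi_t,\eta_t,\psi_t)$ denote the *open-loop* trajectory, and put $\omega_t=\psi_t+\zeta\xi_{1,t}$. With $u_{-1}=0$, the closed loop satisfies
$$x_t=\bar x_t+Bu_{t-1},\qquad u_t=\sum_{i=0}^t\nu^iK\bar x_{t-i}.\tag{7}$$
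Consequently $G^K(x)=\lambda S_1+S_0+U+V$, where
$$S_i=\sum_t\gamma^t\bar x_t^\top Q_i\bar x_t,\qquad U=\sum_t\gamma^tu_t^2,\qquad V=2\sum_t\gamma^{t+1}u_t\omega_{t+1}.$$
Since $\mathbb EV=0$, we have $J(K)-J(0)=\lambda\Pi(K;\nu)+\Omega(K;\nu)$ with
$$\Pi=2\alpha\operatorname{Cov}(S_1,U+V),\qquad \Omega=\mathbb EU+2\alpha\operatorname{Cov}(S_0,U+V)+\alpha\operatorname{Var}(U+V).$$
In these expressions we regard $\nu\in[-1,1]$ in (7) as a separate variable. Then $\Pi$ and $\Omega$ are polynomials in $K$, of degrees at most two and four, and they do not depend on $\lambda$.

### Appendix A.3: Choice of the weights

Throughout this subsection $\nu=0$. For jointly Gaussian variables, the theorem of Isserlis (1918) gives
$$\operatorname{Cov}(X_1X_2,X_3X_4)=\mathbb E[X_1X_3]\mathbb E[X_2X_4]+\mathbb E[X_1X_4]\mathbb E[X_2X_3]-2\prod_i\mathbb EX_i.\tag{8}$$
We use three properties of the open-loop trajectory.

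- The mean of $\xi_{j,t}$ is $h$ if $j=t+2$, and zero otherwise.
- We have $\mathbb E[\xi_{i,s}\xi_{j,t}]=0$ unless $i-s=j-t$. All covariances between register entries lie in $[0,L]$.
- The processes $\eta_t$ and $\psi_t$ vanish at $t=0$. Afterwards they are independent standard white noises, independent of the register.

**The form $\Pi$.** A coordinate of $\bar x_s$ is correlated with $\omega_{t+1}$ only if $s>t$ and it is $\xi_{s-t,s}$ or $\psi_{t+1}$. For $s>t$, the product of a coordinate of $\bar x_s$ with $u_t$ has nonzero mean only if that coordinate is $\xi_{j,s}$ with $j>s-t$. By (8), only the monomials $\xi_i\xi_j$ with $i\ne j$ and $\psi\xi_j$ with $j\ge2$ can be correlated with $V$. Therefore
$$\operatorname{Cov}(S_1,V)=0,\qquad \operatorname{Cov}(S_0,V)=4\gamma^2\zeta\sum_{j=3}^{L-1}c_jX_{jj}b_j.\tag{9}$$
Here $X=\sum_{t\ge1}\gamma^{2t}\mathbb E[\xi_t\xi_t^\top]$ is positive and diagonal, with $X_{jj}\ge h^2/C$ for $j\ge3$.

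Formula (8) also gives
$$\operatorname{Cov}\Big(\sum_s\gamma^s\omega_s^2,U\Big)=2g(k+\zeta b_1)^2+2g\zeta^2\sum_{j\ge2}\gamma^{j-1}b_j^2 .$$
Moreover, $\operatorname{Cov}(\xi_{i,s}^2,u_t^2)$ is a multiple of $b_{i-s+t}^2$, where entries of $b$ outside $1,\dots,L$ are zero. The factor lies in $[0,Ch^2]$ and is positive when $s=t\ge1$. Adding the terms that involve $\eta$, we obtain
$$\operatorname{Cov}(S_1,U)=2g(k+\zeta b_1)^2+b^\top Hb+4b^\top XYy+2g\,y^\top Q_\eta y.$$
The matrix $H$ is positive and diagonal, with $h^8/C\le H_{jj}\le Ch^8$ for $j\ge2$. Since $A$ is nilpotent, all these sums are rational and computable in polynomial time.

Let $\Gamma y\in\mathbb R^L$ have entry $v_i$ at position $a_i$, entry $v_j$ at position $a_j'$, entry $z_{ij}$ at position $a_i+a_j'$, and zeros elsewhere. These positions are distinct and lie in $\{11,\dots,L-1\}$, and $I\preceq\Gamma^\top\Gamma\preceq2I$. Set
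$$Y=-\frac{X^{-1}H\Gamma}{2h^2},\qquad Q_\eta=\frac{\Gamma^\top H\Gamma}{2gh^4}.$$
Then
$$\frac{\Pi(K;0)}{2\alpha}=2g(k+\zeta b_1)^2+(b-\Gamma y/h^2)^\top H(b-\Gamma y/h^2).$$
This form is positive semidefinite. Its kernel $\mathcal L$ consists of the gains $K(y)$ with $b=\Gamma y/h^2$ and $k=0$.

We have $\|Y\|\le Ch^4$ and $Q_\eta\succeq(h^4/C)I$. Hence $Q_\eta-Y^\top Y/h^6\succ0$ for large $h$, and so $Q_1\succ0$.

**The polynomial $\Omega$ on $\mathcal L$.** For $K=K(y)$, the variable $u_t-y^\top\eta_t$ has $L^4$ norm at most $C\|y\|/h$. Therefore
$$\big|\operatorname{Var}U-2g\|y\|^4\big|\le C\|y\|^4/h .$$
By (8), $\operatorname{Cov}(u_s^2,u_t\omega_{t+1})$ equals $2\zeta b_{s-t}\mathbb E[u_su_t]$ for $s>t$, and zero otherwise. For $s>t$ we also have $|\mathbb E[u_su_t]-h^2b_{s+2}b_{t+2}|\le C\|b\|^2$. Thus
$$\Big|\operatorname{Cov}(U,V)-4\zeta h^2\sum_{i\ge2,\,j\ge1}\gamma^{2i+j-3}b_ib_jb_{i+j}\Big|\le C\|y\|^3/h^2 .$$
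The support of $b$ lies in the residue classes $1$, $4$ and $5$ modulo $10$. The only sum of two of these classes that is again one of them is $1+4=5$. The main term therefore equals $-2g\kappa\sum_{i,j}W_{ij}v_iv_jz_{ij}$.

The quartic and cubic parts of $\Omega$ are $\alpha\operatorname{Var}U$ and $2\alpha\operatorname{Cov}(U,V)$. By (5), on $\mathcal L$ they agree with those of $2\alpha gf$ up to coefficients of size $C/h$.

The lower-order parts can be matched exactly. By (9) and the injectivity of $\Gamma$, we first choose the $c_j$ to match the linear part. The matrix $Q'$ contributes exactly $4\alpha g\,y^\top Q'y$ to $\Omega$, so we then choose it to match the quadratic part. Hence
$$\Omega(K(y);0)=2\alpha g\,\tilde f(y),\tag{10}$$
where the coefficients of $\tilde f-f$ are at most $C/h$ in modulus.

For large $h$, the quartic part of $\tilde f$ is at least $\|y\|^4/2$. Either of the conditions $\tilde f(y)\le\delta$ and $\|\nabla\tilde f(y)\|\le\delta$ then forces $\|y\|\le C$. Fix $h$ large, so that
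$$\tilde f(y)\le\delta-2\Rightarrow f(y)\le\delta-1,\qquad \|\nabla\tilde f(y)\|\le\delta-2\Rightarrow\|\nabla f(y)\|\le\delta-1.\tag{11}$$

### Appendix A.4: The barrier

Write the state as $(x',\psi)$, and write $A=\operatorname{diag}(A_1,0)$ and $K=(K_1,k)$. Put $a=K_1(I-\nu A_1)^{-1}/\lambda$, and let $P_1$ solve $P_1=I+a^\top a+A_1^\top P_1A_1$. We claim that $\widetilde P$ is the matrix of the form
$$x'^\top P_1x'+\frac{(\psi+\nu ax')^2}{1-\nu^2}.$$
Indeed, one step of $A_K$ sends $\psi+\nu ax'$ to $\nu\psi+ax'$, and
$$(\psi+\nu ax')^2-(\nu\psi+ax')^2=(1-\nu^2)\big(\psi^2-(ax')^2\big).$$
The form thus decreases by $\|x'\|^2+\psi^2$, as required. It follows that
$$\log\det\widetilde P=-\log(1-\nu^2)+\log\det P_1 .$$

Let $\Xi$ have rows $aA_1^t$ for $0\le t<n$. Then $P_1-\Xi^\top\Xi\succeq I$ is constant, so $\|P_1^{-1}\Xi^\top\|\le1$. Hence $\log\det P_1$ is $C$-Lipschitz in $a$. The function $\beta(K)=\mu\log(\det P_1(K)/\det P_1(0))$ therefore satisfies
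$$|\beta(K)|+\|\nabla\beta(K)\|\le C(1+\|K\|)/\lambda .$$

### Appendix A.5: Completion of the proof

By (7) and the discounting, the coefficients of $\Pi$ and $\Omega$ and their first two $\nu$-derivatives are bounded by $C$ on $[-1,1]$. Write $\Pi(K;\nu)=\Pi(K;0)+\nu\Pi_1(K;\nu)$, and put $\Omega'=\Omega+k\Pi_1$. Since $\lambda\nu=k$,
$$J_\mu(K)-J_\mu(0)=\lambda\Pi(K;0)+\Omega'(K;\nu)-\mu\log(1-\nu^2)+\beta(K).\tag{12}$$

The quartic part of $\Omega'$ in $K$ is $\Omega_4=\alpha\operatorname{Var}U$. As a quadratic polynomial in the noise, $U$ has a $w_0$-block that dominates $\gamma K^\top K$. Hence $\Omega_4\ge2\alpha\gamma^2\|K\|^4$ for all $\nu$. With $\Delta=\operatorname{dist}(K,\mathcal L)$, we also have $\Pi(K;0)\ge\Delta^2/C$.

We claim that, for large $\lambda$, each of the two hypotheses in Theorem 2 implies
$$\lambda\Delta^2+\|K\|^4\le C(1+\|K\|^3).\tag{13}$$
For the hypothesis on the objective value, this follows directly from (12).

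Now let $K$ be $\varepsilon$-stationary. In (7), write $u_t=u_t'+ku_t''$ with $u_t''=\sum_{i\le t}\nu^i\psi_{t-i}$. The process $u''$ is centered and independent of $u'$. Therefore
$$\Omega_4=\Omega^{(0)}(K_1;\nu)+k^2\Omega^{(2)}(K_1;\nu)+k^4\Omega^{(4)}(\nu),$$
where $\Omega^{(0)}\ge2\alpha\gamma^2\|K_1\|^4$ is a quartic form and $\Omega^{(2)}\ge0$ is a quadratic form. The last coefficient is
$$\Omega^{(4)}=2\alpha\sum_{s,t}\gamma^{s+t}\,\mathbb E[u_s''u_t'']^2\ge2\alpha\gamma^2 .$$
It is a power series in $\nu^2$ with nonnegative coefficients.

Let $D_\tau=\tau K_1\cdot\nabla_{K_1}+k\partial_k$ with $\tau\ge1$, and note that $D_\tau\nu=\nu$. Then
$$D_\tau\Omega_4\ge(8\alpha\gamma^2\tau-C)\|K_1\|^4-Ck^2\|K_1\|^2+8\alpha\gamma^2k^4 .$$
For a suitable $\tau\le C$, this is at least $\|K\|^4/C$. Also $D_\tau(-\log(1-\nu^2))\ge0$. Applying $D_\tau$ to (12) gives
$$\|K\|^4\le C\lambda\|K\|^2+C(1+\|K\|^3).$$
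Hence $\|K\|\le C\sqrt\lambda$ and $|\nu|\le C/\sqrt\lambda$.

For such $\nu$ and large $\lambda$, we have $D_1\Omega_4=4\Omega_4+\nu\partial_\nu\Omega_4\ge\|K\|^4/C$. Since $D_1\Pi(K;0)=2\Pi(K;0)$, applying $D_1$ to (12) proves (13).

By (13), $\|K\|\le C$ and $\|K-K(y)\|\le C/\sqrt\lambda$, where $y$ is the middle block of $K$. Equations (10) and (12) now give
$$2\alpha g\,\tilde f(y)\le J_\mu(K)-J_\mu(0)+C/\sqrt\lambda .$$
Next, differentiate (12) in a direction $K(\dot y)\in\mathcal L$, whose norm is at most $2\|\dot y\|$. Both $\Pi(\cdot\,;0)$ and $\nu$ are constant in this direction. Therefore
$$2\alpha g\,\|\nabla\tilde f(y)\|\le2\|\nabla J_\mu(K)\|_F+C/\sqrt\lambda .$$

Fix $\lambda$ so large that $Q,R\succ0$ and both error terms are at most $2\alpha g$. The two hypotheses of the theorem then imply $\|\nabla\tilde f(y)\|\le\delta-2$ and $\tilde f(y)\le\delta-2$, respectively. The conclusions follow from (11) and (6). ∎

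## Appendix B: Proof of Lemma 1

After an affine change of variables and of the tolerance, the cube is $[-1,1]^M$. We choose a small $\tau$, then a small $\theta=2^{-l}$, and finally a large $\beta$ and a small $\delta\le\theta$.

Let $m_1,\dots,m_d$ list all monomials of degrees $1$ to $8$, followed by the powers $\sigma_i^{2^j}$ for $4\le j\le l$. Order them by degree, with $m_i=\sigma_i$ for $i\le M$. For $j>M$, write $m_j=m_{j'}m_{j''}$ with $j',j''<j$. Expand $q=q(0)+\sum_jq_jm_j$, and define
$$p(v)=\sum_jq_jv_j+\theta\sum_jv_j^4+\beta\sum_{j>M}r_j^2,\qquad r_j=v_j-v_{j'}v_{j''}.$$
The quartic part of $p$ is at least $\theta\|v\|^4/d$. At the point $v^0=(m_j(\sigma^0))_j$ we have $p(v^0)=q(\sigma^0)-q(0)+\theta d$.

*Bounding $v$.* Suppose $\|\nabla p(v)\|\le\delta$. Apply the operator $\sum_j(\deg m_j)v_j\partial_j$, whose weights are at most $1/\theta$. It multiplies $r_j$ by $\deg m_j$, and $q_j=0$ when $\deg m_j>8$. Hence
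$$4\theta\|v\|^4/d+2\beta\|r\|^2\le C_0\|v\|,$$
where $C_0\le C$ depends only on $q$. It follows that $\|v\|^3\le C_0d\,2^l$.

Once $l$ is fixed, we also get $\|r\|\le C/\sqrt\beta$. Put $\sigma'=(v_1,\dots,v_M)$. Induction on $j$ gives $|v_j-m_j(\sigma')|\le C/\sqrt\beta\le1$. In particular, $|\sigma_i'|^{2^l}\le C_0d\,2^l+2$. Since $d$ grows linearly in $l$, a polynomially bounded $l$ ensures $|\sigma_i'|\le1+\tau$.

*Eliminating the auxiliary variables.* Let $\hat q=q+\theta\sum_jm_j^4$. For $i\le M$, define a vector $t$ by $(t_1,\dots,t_M)=e_i$ and $t_j=t_{j'}v_{j''}+v_{j'}t_{j''}$. Every $r_j$ has zero derivative along $t$. Moreover, $\|t\|\le C$ and $|t_j-\partial_im_j(\sigma')|\le C/\sqrt\beta$. Therefore
$$|\partial_i\hat q(\sigma')|\le C\delta+C/\sqrt\beta,\qquad q(\sigma')\le q(0)+p(v)+C/\sqrt\beta .$$

*Rounding.* The difference $\partial_i\hat q(\sigma')-\partial_iq(\sigma')$ has the sign of $\sigma_i'$. If $|\sigma_i'|\le1-\tau$, its modulus is at most $\theta(C_1+\tau^{-2})$. Here $C_1$ depends only on $M$, and the high powers are bounded by $\sum_{k\ge1}k(1-\tau)^{k-1}=\tau^{-2}$.

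Obtain $\sigma$ by replacing every $\sigma_i'$ with $|\sigma_i'|>1-\tau$ by its sign. Each coordinate moves by at most $\tau$. With the parameters chosen in the stated order, $\sigma$ is an $\varepsilon'$-KKT point. If $p(v)\le p(v^0)+\delta$, the same estimates and the smallness of $\theta d$ give $q(\sigma)\le q(\sigma^0)+\varepsilon'$. Finally, translate $v^0$ to the origin. ∎

## Appendix C: Proof of Lemma 2

### Appendix C.1: Encoding local search in a cube

We reduce from (F1), for a graph with $r\ge2$ vertices. For $X\in\{0,1\}^r$, let $c(X)$ be minus the weight of the cut. Let $S(X)$ move the first vertex that improves the cut, and let $S(X)=X$ if there is none. Take a circuit for $S$ with fan-in at most two, whose last $r$ gates are the outputs $Y_1,\dots,Y_r$.

Give each input and each gate a *cell* of two bits. The word $00$ means blank, while $10$ and $01$ store the values $1$ and $0$. Consider the following cyclic program, which acts on one *active* cell at a time.

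1. Erase the non-output gates, then $X_1,\dots,X_r$.
2. Write $X_i=Y_i$ for $i=1,\dots,r$.
3. Erase $Y_1,\dots,Y_r$.
4. Write the gate values in topological order.

Its length $T\ge8$ is twice the number of cells. Consecutive instructions have different active cells.

Encode the time $t\in\{0,\dots,T-1\}$ by the words of length $T/2$ that have the form $1\cdots10\cdots0$ or $0\cdots01\cdots1$. These are exactly the words with no subsequence $010$ or $101$. They form an induced cycle of length $T$ in the cube, and each is identified among them by two of its bits.

A configuration of all $M$ clock and cell bits is *valid* if the following conditions hold.

- The clock encodes a time $t$, and no cell is $11$.
- Each non-active cell is blank or filled, as the program prescribes at time $t$.
- In phase 2, every filled $X_i$ equals $Y_i$.
- In phase 4, every filled gate has the value determined by its inputs.

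These conditions forbid polynomially many patterns, each on at most eight bits. Let $N$ be the multilinear polynomial that counts the forbidden patterns present.

A valid configuration is *done* if its active cell already has its new status, and *pending* otherwise. Define
$$\Psi=2T\,c(X^{\rm live})-2t-\mathbf 1\{\text{done}\},$$
where $X^{\rm live}$ is $Y$ in phases 1 and 2, and $X$ in phases 3 and 4. Using the two-bit indicators of the times, we represent $\Psi$ by a multilinear polynomial of degree at most four. It is integer-valued on valid configurations.

There are two kinds of edges between valid configurations.

- A *data edge* changes the active cell from pending to done and lowers $\Psi$ by one. Each pending configuration has exactly one data edge.
- A *clock edge* joins a done configuration at time $t$ to a pending one at time $t+1$. Each done configuration has exactly one clock edge. For $t<T-1$ it lowers $\Psi$ by one, since $X=Y$ at the end of phase 2.

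The clock edge from time $T-1$ to time $0$ changes $\Psi$ by
$$2T\big(c(S(X))-c(X)\big)+2T-1 .$$
This number is nonzero, and it is negative unless $X$ is locally optimal. We conclude:

**(a)** Adjacent valid configurations have values of $\Psi$ that differ by at least one. A valid configuration has exactly one lower valid neighbor, unless its $X$-cells store a locally optimal cut.

**(b)** No two-dimensional face has four valid vertices.

To check (b), consider the two bits that span the face. Two data bits would both belong to the active cell and would produce $11$. Two clock bits would give a four-cycle of clock words. With one bit of each kind, both configurations at the earlier time would be done, although a data edge joins them.

### Appendix C.2: The KKT points

Let $q=\Psi+\beta N$ with $\beta$ large. Let $\sigma^0$ be a configuration at time $0$ with all cells filled. It is valid. Suppose that $\sigma$ is a $\frac14$-KKT point with $q(\sigma)\le q(\sigma^0)+1$.

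Reflect coordinates so that the nearest vertex is $0$, that is, $\sigma_i\le1/2$ for all $i$. By multilinearity,
$$N(\sigma)=\sum_{I}N(\mathbf 1_I)\,\pi_I,\qquad \pi_I=\prod_{i\in I}\sigma_i\prod_{i\notin I}(1-\sigma_i)\ge2^{-M}\prod_{i\in I}\sigma_i .$$
The condition on $q(\sigma)$ gives $N(\sigma)\le C/\beta$. Hence $0$ is valid, and $\sigma_i\le C/\beta$ whenever $e_i$ is invalid. By (b), $\sigma_i\sigma_j\le C/\beta$ for all $i\ne j$.

Call an index $i$ *big* if $\sigma_i\ge\beta^{-1/3}$. At most one index is big, and $e_i$ is valid for that index. Let $s=\sum\sigma_i$ and $D=\sum\sigma_i\partial_i$, with both sums over the other indices.

If $\mathbf 1_I$ is invalid, then $I$ contains an index that is not big. Hence $D\pi_I\ge(1-2s)\pi_I\ge\pi_I/2$. The KKT conditions give $Dq\le s/4$, and therefore
$$\beta N(\sigma)\le Cs.\tag{14}$$

Suppose that $i$ is big. Then $s\le C\beta^{-2/3}$, so $\beta|\partial_iN|\le\beta N(\sigma)/\sigma_i\le C\beta^{-1/3}$. Also, $\partial_i\Psi(\sigma)$ is within $Cs$ of $\Psi(e_i)-\Psi(0)$. By (a), $|\partial_iq|>1/4$, which contradicts $0<\sigma_i<1$.

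Thus no index is big, and $s\le M\beta^{-1/3}$. For every $i$ we have $\partial_iN\ge-2N(\sigma)$. If $e_i$ is invalid, then $\partial_iN\ge\frac12-2N(\sigma)$. By (14), $\partial_iq>1/4$ whenever $e_i$ is invalid, or valid and higher than $0$. For all these indices, $\sigma_i=0$.

Suppose that $0$ has exactly one lower valid neighbor $e_j$. Then $\sigma$ lies on the edge from $0$ to $e_j$, where $N$ vanishes. Hence $\partial_jq\le-1$, which contradicts $\sigma_j<1$. By (a), the vertex nearest to $\sigma$ therefore stores a locally optimal cut. ∎

## Appendix D: Proof of Proposition 2

Let $\Lambda=\sum_{t\ge0}A_K^t\widetilde P^{-1}(A_K^\top)^t$ and $\Gamma=\widetilde PA_K\Lambda$. The gradient of $\log\det\widetilde P$ is $2B^\top\Gamma$ (Teng et al., 2026, Proposition 4). We have $\Lambda\succeq0$ and $\operatorname{tr}\Lambda=\operatorname{tr}(\widetilde P^{-1}\widetilde P)=n$. The two Lyapunov equations give
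$$A_K^\top\Gamma=\widetilde P\Lambda-\Lambda,\qquad \Gamma A_K^\top=\widetilde P\Lambda-I .$$
Hence $A^\top\Gamma-\Gamma A_K^\top=I-\Lambda-K^\top B^\top\Gamma$ has norm at most $C$. By induction, $\|B^\top(A^\top)^j\Gamma\|\le C$ for $j<n$.

Let $\mathcal C$ be the controllable subspace of $(A,B)$, and let $\Pi_0$ be the orthogonal projector onto it. The controllability matrix is rational, so its nonzero singular values are at least $1/C$. Thus $\|\Pi_0\Gamma\|\le C$, and
$$\|\Pi_0\widetilde P\Lambda\|\le C.\tag{15}$$

Let $\Pi$ be the projector onto $\mathcal C$ that is orthogonal for the inner product defined by $\widetilde P$. We claim that $\|\Pi\|\le C$.

The matrix $\widetilde P(K_0)$ is rational of polynomial length, so $\rho(A_{K_0})\le1-1/C$. Choose $r\in(\rho(A_{K_0}),1)$ at distance at least $1/C$ from $1$ and from the modulus of each eigenvalue of $A_K$. By Cramer's rule, the resolvent of $A_K$ is bounded by $C$ on the circle of radius $r$. The spectral projector $E$ for the interior of this circle therefore satisfies $\|A_K^tE\|\le Cr^t$. It follows that $\|E^\top\widetilde PE\|\le C$.

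The map induced by $A_K$ on $\mathbb R^n/\mathcal C$ does not depend on $K$. Its spectrum thus lies inside the circle, and $v-Ev\in\mathcal C$ for every $v$. The vector $v-\Pi v$ has the least $\widetilde P$-norm in $v+\mathcal C$. Since $\widetilde P\succeq I$,
$$\|v-\Pi v\|^2\le(Ev)^\top\widetilde P(Ev)\le C\|v\|^2 .$$
This proves the claim.

Since $\Pi^\top=\Pi^\top\Pi_0$, (15) gives $\operatorname{tr}(\Pi^\top\widetilde P\Lambda)\le C$. Let $u$ be an eigenvector of $A_K$ in the complexification of $\mathcal C$, with eigenvalue $z$ and $u^*\widetilde Pu=1$. Extend it to a $\widetilde P$-orthonormal basis $(u_i)$ of that space. Then
$$\operatorname{tr}(\Pi^\top\widetilde P\Lambda)=\sum_iu_i^*\widetilde P\Lambda\widetilde Pu_i\ge\sum_t\|\widetilde P^{-1/2}(A_K^\top)^t\widetilde Pu\|^2\ge\sum_t|u^*(A_K^\top)^t\widetilde Pu|^2=\frac1{1-|z|^2}.$$
Hence $|z|\le1-1/C$. The remaining eigenvalues of $A_K$ are eigenvalues of $A_{K_0}$, so $\rho(A_K)\le1-1/C$. A resolvent bound on the circle of radius $(1+\rho(A_K))/2$ now gives $\|\widetilde P\|\le C$. ∎

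## Appendix E: Membership in Theorem 3

It suffices to treat Descent-Gain with $\varepsilon\le1$. For $0<\theta\le\varepsilon/(4\det\widetilde P(K_0))$, put
$$\Phi=J_\mu+\theta\det\widetilde P,\qquad \mathcal S=\{K\in\mathcal D_{\rm stab}:\Phi(K)\le\Phi(K_0)+\varepsilon/4\}.$$
On $\mathcal S$ we have $J(K)\le J_\mu(K)\le J_\mu(K_0)+\varepsilon/2$. Since $J(K)\ge\gamma\operatorname{tr}(K^\top RK\Sigma)$, this gives $\|K\|\le C$.

A resolvent bound gives $\|A_K^t\|\le C\gamma^{-t/4}$ on $\mathcal S$. The discounted series for $P$, $Z$ and their derivatives are therefore bounded by $C$, and $\|\nabla J\|_F\le C$. None of these bounds depends on $\theta$.

Suppose $K\in\mathcal S$ and $\|\nabla\Phi(K)\|_F\le\varepsilon/2$. The identity
$$\nabla\Phi=\nabla J+(\mu+\theta\det\widetilde P)\,\nabla\log\det\widetilde P$$
gives $\|\nabla\log\det\widetilde P\|_F\le C$. Proposition 2 then yields $\det\widetilde P\le C$, so $\|\nabla\Phi-\nabla J_\mu\|_F\le C\theta$. Fix $\theta$ small. Every such rational $K$ now solves Descent-Gain.

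With $\theta$ fixed, $\|\widetilde P\|\le\det\widetilde P\le C$ on all of $\mathcal S$. The matrix $\widetilde P(K)$ remains a Lyapunov matrix for gains within distance $1/C$ of $K$. On this neighborhood of $\mathcal S$, the gradient and Hessian of $\Phi$ are therefore bounded by $C$. Hence there is a step size $\tau\ge1/C$ such that the step $K\mapsto K-\tau\nabla\Phi(K)$ lowers $\Phi$ by at least $\tau\varepsilon^2/8$, whenever $K\in\mathcal S$ and $\|\nabla\Phi(K)\|_F>\varepsilon/2$.

It remains to discretize, as in Fearnley et al. (2022). Take a grid through $K_0$, with small mesh, in a box containing $\mathcal S$. Compute $\Phi$ at stabilizing grid points with small error. Both operations need only polynomially many bits, and they can be made accurate enough to preserve the strict decrease above.

Call a grid point *admissible* if it is stabilizing and its computed value does not exceed that of $K_0$. An admissible point lies in $\mathcal S$. Its potential is its computed value, and its successor is the rounded gradient step. Every other point receives a potential above that of $K_0$, and the successor $K_0$.

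A solution of this LocalOpt instance is admissible and satisfies $\|\nabla\Phi\|_F\le\varepsilon/2$. It therefore solves Descent-Gain. ∎

## References

Ahmadi, A. A., Chaudhry, A., Narang, I. and Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Ahmadi, A. A. and Hall, G. (2026). On approximate computation of critical points. arXiv:2601.21917.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development* 17.

Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: a convex optimization approach. *SIAM Journal on Optimization* 15.

Bijl, H., van Wingerden, J.-W., Schön, T. B. and Verhaegen, M. (2016). Mean and variance of the LQG cost function. *Automatica* 67.

Fazel, M., Ge, R., Kakade, S. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.

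Fearnley, J., Goldberg, P. W., Hollender, A. and Savani, R. (2022). The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70.

Fearnley, J., Goldberg, P. W., Hollender, A. and Savani, R. (2024). The complexity of computing KKT solutions of quadratic programs. *STOC*. arXiv:2311.13738.

Fuchs, C. A. and Caves, C. M. (1995). Mathematical techniques for quantum communication theory. *Open Systems & Information Dynamics* 3.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*. arXiv:2310.09157.

Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika* 12.

Jarre, F. (2013). On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software* 28.

Johnson, D. S., Papadimitriou, C. H. and Yannakakis, M. (1988). How easy is local search? *Journal of Computer and System Sciences* 37.

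Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Mannor, S. and Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. *ICML*.

Sain, M. K. (1965). *On minimal-variance control of linear systems with quadratic loss*. Report R-240, Coordinated Science Laboratory, University of Illinois.

Schäffer, A. A. and Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20.

Teng, R., Wang, Z. and Gao, Y. (2026). Exact variance of random return in distributional LQR and its application to mean-variance optimal control. arXiv:2609.39981.

Tóth, G. and Petz, D. (2013). Extremal properties of the variance and the quantum Fisher information. *Physical Review A* 87.

Uhlmann, A. (1976). The "transition probability" in the state space of a ∗-algebra. *Reports on Mathematical Physics* 9.

Yu, S. (2013). Quantum Fisher information as the convex roof of variance. arXiv:1302.5311.
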